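# Reciprocal quasi-geodesic mappings with an arbitrary affinor: first integrals, and local classification in the diagonalizable case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Petrov's quasi-geodesic mappings under the reciprocity condition, with no further assumptions on the affinor $F$. In any signature such a mapping yields commuting quadratic integrals of the geodesic flow. When the two metrics are simultaneously diagonalizable, in particular when one of them is positive definite, we find all such mappings near a generic point. If, in this situation, the mapping is not geodesic and $\operatorname{rank}F\ge4$, then Petrov's force is locally a true Lorentz force: the field form is closed and the charge is conserved. The resulting list contains the Kerr metric. We also answer two questions of Matveev and Rosemann on $PQ^\varepsilon$-projective Riemannian metrics.

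**Keywords:** quasi-geodesic mapping, $F$-planar mapping, Killing tensor, Lorentz force.

**UDC** 514.764

## 1 Introduction

**1°.** Can free fall in one gravitational field be reproduced by motion under a Lorentz-type force in another? This question of A. Z. Petrov [1] leads to pairs of metrics $g,\bar g$ on a manifold $M^n$ whose Levi-Civita connections satisfy

$$\bar\nabla_XY-\nabla_XY=\psi(X)Y+\psi(Y)X+\varphi(X)FY+\varphi(Y)FX. \tag{1}$$

Here $\psi,\varphi$ are 1-forms and $F$ is an affinor that is skew with respect to $\bar g$. The identity map is then a *quasi-geodesic mapping* (QGM), a special case of the $F$-planar mappings of [3]. As in the paper of I. N. Kurbatova and O. T. Sisyuk [2], we require *reciprocity*: the inverse map is a QGM with the same affinor. Thus

$$g(FX,X)=\bar g(FX,X)=0. \tag{2}$$

The force in (1) resembles the Lorentz force only algebraically. The definition does not ask that the 2-form of $F$ be closed, or that the "charge" $\varphi(\dot\gamma)$ be constant.

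**2°.** The known classifications begin by prescribing $F$. In [2] the affinor is recurrent and $F^2=0$. The case $F=0$ is that of geodesic mappings, solved by Levi-Civita [4] and, in all signatures, by Bolsinov and Matveev [5]. For a Kähler structure $F$ the answer is due to Apostolov, Calderbank and Gauduchon [6]. Closed conformal Killing–Yano tensors, classified in [7], [8], give another case: the square of such a tensor satisfies equation (4) below [8, (A.13)].

Topalov [9] introduced the class of $PQ^\varepsilon$-projective metrics and extended to it the integrals found in [10] for geodesic mappings. These metrics satisfy (1), (2); compare [12]. Matveev and Rosemann [11] proved that non-affine Riemannian examples require $\varepsilon\in\{0,-1,-3,-5,\dots\}$. They asked whether examples exist for $\varepsilon\le-3$, and whether every example with $\varepsilon=-1$ lies in the hierarchy of an h-projective pair.

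**3°.** Here $F$ is one of the unknowns. Put $A=\bar g^{-1}g$.

- In any signature, a reciprocal QGM gives $m$ independent commuting quadratic integrals, where $m$ is the maximal degree of the minimal polynomial of $A$ (Theorem 1).
- If $A$ is diagonalizable over $\mathbb R$, then near a generic point every reciprocal QGM belongs to one of two explicit families (Theorem 2, the main result). The hypothesis holds automatically when $g$ is positive definite. It also holds in Petrov's four-dimensional Lorentzian setting when $\det F\ne0$.
- In the setting of Theorem 2, if $\varphi\neq0$ and $\operatorname{rank}F\ge4$, then a closed field form, a conserved charge and common Killing fields all follow from (1), (2) (Theorem 3).

Both questions of [11] have negative answers (Corollary 2). We do not treat non-reciprocal mappings, or normal forms when $A$ has Jordan blocks or non-real eigenvalues.

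The substitution in Section 2 follows Sinyukov [14], and the form of the integrals follows [9], [10]. Many metrics of our first family are known from [6], [8], [15], and from the work of Houri, Kubizňák, Warnick and Yasui [13], who also use Jacobi identities in an eigenframe. What is new is that (1) and (2), with no differential equation for $F$, force these normal forms.

**4°.** All objects are smooth and $M$ is connected. We write $\langle\,,\rangle$ for $g$ and use it to identify vectors with covectors. We also put

$$\Omega(X,Y)=\langle FX,Y\rangle,\qquad (X\odot Y)Z=\langle X,Z\rangle Y+\langle Y,Z\rangle X.$$

A *rescaling* is a change $(F,\varphi)\mapsto(uF,\varphi/u)$ with a nowhere zero function $u$.

Where $\varphi\otimes F\ne0$, rescaling is the only freedom in (1). Indeed, putting $Y=X$ and pairing with $X$ determines $\psi$. If $\varphi(X)FX=\varphi'(X)F'X$ with $\varphi,\varphi'$ independent, then $F$ vanishes on $\ker\varphi'$, which is impossible for a nonzero skew affinor.

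## 2 First integrals of a reciprocal QGM

**1°.** Condition (2) says that $F$ is $g$-skew and commutes with $A$. Equation (1) holds exactly when the torsion-free connection it defines preserves $\bar g$. Under (2), this reads

$$\nabla_XA=-2\psi(X)A-X\odot A\psi-FX\odot A\varphi. \tag{3}$$

If $\psi=df$, then for $a=e^{2f}A$ equation (3) becomes

$$\nabla_Xa=X\odot\lambda+FX\odot\mu,\qquad \lambda=-a\psi,\quad\mu=-a\varphi. \tag{4}$$

We shall see that such an $f$ always exists.

Let $M_0$ be the dense open set where the degree $k$ of the minimal polynomial $p_A$ of $A$ is locally constant. Take a $g$-geodesic in $M_0$ with velocity $v$, and define $f$ along it by $\dot f=\psi(v)$. Then (4) holds along the geodesic with $X=v$.

Let $p(t)$ be the minimal polynomial of $a$. Put $R_t=(t-a)^{-1}$ and $K_t=\langle R_tv,v\rangle$. The affinor $FR_t$ is skew, so $\langle Fv,R_tv\rangle=0$, and (4) gives

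$$\dot K_t=2\langle R_t\lambda,v\rangle K_t. \tag{5}$$

Both $S_t=p(t)R_t$ and $q(t)=\langle S_tv,v\rangle$ are polynomials in $t$. The coefficient of $t^{k-1}$ in $q$ is the constant $\langle v,v\rangle$. By minimality of $p$, we have $S_t\neq0$ at every complex root of $p$. Hence, for a generic initial velocity, $\langle v,v\rangle\ne0$ and $q$ is coprime to $p$. By (5),

$$\dot q/q=\dot p/p+2\langle R_t\lambda,v\rangle.$$

As functions of $t$, the two sides have no common pole, and the left side vanishes at infinity. So both sides are zero. By linearity in $v$, for every velocity

$$\dot p(t)/p(t)=-2\langle R_t\lambda,v\rangle. \tag{6}$$

Put $t=0$. Since $R_0\lambda=\psi$ and $p(0)=e^{2kf}p_A(0)$, we get

$$d\log|p_A(0)|=-2(k+1)\psi\quad\text{on }M_0. \tag{7}$$

**2°.** By density, $d\psi=0$ on $M$. On a small ball $O$ around an arbitrary point, choose a primitive $f$ and form $a$. For large real $t$ the 1-form $R_t\lambda$ is closed on $O$, by (6) and density.

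Fix $x_0\in O\cap M_0$, and let $k$ be the degree at $x_0$. Extend the function $p(t)$ from a neighbourhood of $x_0$ to $O$ by solving $d\log p(t)=-2R_t\lambda$. By (5), $S_t=p(t)R_t$ is a Killing tensor on $O$.

A Killing tensor that vanishes on an open subset of $O$ vanishes on all of $O$. Apply this to the difference between $S_t$ and its Lagrange interpolant at $k$ values of $t$, and then to the leading coefficient minus $\mathrm{Id}$. We find that, throughout $O$, $S_t$ is a polynomial of degree $k-1$ with leading coefficient $\mathrm{Id}$. The identity $(t-a)S_t=p(t)\,\mathrm{Id}$ now shows that $p$ is monic of degree $k$ and that $p(a)=0$.

Thus the degree of the minimal polynomial is at most $k$ everywhere in $O$. Since $x_0$ was arbitrary and $M$ is connected, $k$ takes a single value $m$ on $M_0$, and $p_A$ extends smoothly from $M_0$ to $M$. By continuity, the roots of the extension are eigenvalues of $A$, so $p_A(0)\ne0$. By (7) we may take, globally,

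$$f=-\frac{\log|p_A(0)|}{2(m+1)},\qquad\text{and then}\qquad A=|p(0)|\,a. \tag{8}$$

This normalization of $a$ is used from now on.

**3°.** Put $I_t(v)=\langle S_tv,v\rangle$ and $L_t=\langle R_t\lambda,v\rangle$. Up to a constant factor, the Poisson bracket $\{I_s,I_t\}$ is the part of $\langle(\nabla_{S_sv}S_t)v,v\rangle$ that is skew in $s,t$. Use (4), (6) and the identities

$$\langle FR_sv,R_tv\rangle=0,\qquad R_sR_t=\frac{R_s-R_t}{t-s}.$$

They give

$$\langle(\nabla_{S_sv}S_t)v,v\rangle=2p(s)p(t)\,\frac{K_sL_t-K_tL_s}{t-s}.$$

This expression is symmetric in $s,t$, so $\{I_s,I_t\}=0$.

The fibre differentials of the coefficients of $I_t$ span the same space as $v,av,\dots,a^{m-1}v$. These vectors are independent for generic $v$ over $M_0$. This establishes

**Theorem 1.** *For a reciprocal QGM of any signature, the form $\psi$ is exact. On a dense open set the minimal polynomial $p(t)$ of $a$ has constant degree $m$, and it extends smoothly to $M$. The $m$ coefficients of the polynomial*

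$$I_t(v)=p(t)\,g\big((t-a)^{-1}v,v\big)$$

*are commuting first integrals of the geodesic flow of $g$. They are independent on a dense open subset of $TM$.*

## 3 Eigendistributions of the affinor $a$

**1°.** In Sections 3–6 the affinor $A$ is diagonalizable over $\mathbb R$ at every point, and all arguments are local.

On $M_0$ the affinor $a$ has smooth distinct eigenvalues $\xi_1,\dots,\xi_m$. The eigendistributions $E_i$ are orthogonal and $F$-invariant. We write $\mu_i$, $\lambda_i$, $[X,Y]_i$ for components in $E_i$, and put

$$\Omega_i=\Omega|_{E_i},\qquad\Delta_i=\prod_{j\ne i}(\xi_i-\xi_j),\qquad g_i=\Delta_i^{-1}g|_{E_i},\qquad G_i=g_i^{-1}.$$

By (8),

$$g^{-1}=\sum_i\frac{G_i}{\Delta_i},\qquad \bar g^{-1}=|\xi_1\cdots\xi_m|\sum_i\frac{\xi_i\,G_i}{\Delta_i}. \tag{9}$$

For sections $Y$ of $E_i$ and $Z$ of $E_i^\perp$, put $D_ZY=[Z,Y]_i$. This is Bott's partial connection. It is tensorial in $Z$.

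We now split (4) into blocks. For $Y\in E_i$, the diagonal block is

$$(X\xi_i)\langle Y,Y\rangle=2\langle X,Y\rangle\langle\lambda_i,Y\rangle+2\Omega(X,Y)\langle\mu_i,Y\rangle.$$

Taking first $X\perp E_i$ and then $X=Y$ gives $\operatorname{grad}\xi_i=2\lambda_i$. What remains is

$$\langle\lambda_i,Y\rangle Y-\langle\mu_i,Y\rangle FY=\langle Y,Y\rangle\lambda_i,\qquad Y\in E_i. \tag{10}$$

There are three cases.

- If $\dim E_i=1$, then (10) is an identity.
- If $\dim E_i=2$, the trace in $Y$ gives $\lambda_i=-F\mu_i$. Conversely, with this $\lambda_i$, equation (10) expresses the vanishing of the 3-form $\Omega_i\wedge Y$ on a plane.
- If $\dim E_i\ge3$ and $\lambda_i\ne0$, then by (10) every $Y\perp\mu_i$ not parallel to $\lambda_i$ is null. By continuity, $E_i$ would contain a totally isotropic hyperplane, which is impossible. So $\lambda_i=0$, and (10) means $\Omega_i\otimes\mu_i=0$.

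For sections $Y$ of $E_i$ and $Z$ of $E_j$, $i\ne j$, we have

$$\langle(\nabla_Xa)Y,Z\rangle=(\xi_i-\xi_j)\langle\nabla_XY,Z\rangle.$$

When $X$ lies in a third eigendistribution, (4) says that this vanishes. By Koszul's formula, these conditions together are equivalent to $[E_i,E_j]\subset E_i+E_j$ for all $i\ne j$. When $X\in E_i$, equation (4) says

$$(\xi_i-\xi_j)\langle\nabla_XY,Z\rangle=\tfrac12(Z\xi_j)\langle X,Y\rangle+\Omega(X,Y)\langle\mu,Z\rangle.$$

The part skew in $X,Y$ determines $[X,Y]_j$. The symmetric part is $\mathcal L_Zg=(Z\log|\Delta_i|)\,g$ on $E_i$. The case $X\in E_j$ is the same with $i$ and $j$ interchanged. We arrive at

**Lemma 1.** *Let $F$ be skew and commute with $a$. The differential equation (4) holds for some $\lambda$ if and only if the following conditions hold for all $i$ and all $j\neq i$:*

*(a) $\xi_i$ is constant along $E_j$;*

*(b) if $\dim E_i=2$, then $d\xi_i=2\Omega(\cdot,\mu_i)$; if $\dim E_i\ge3$, then $d\xi_i=0$ and $\Omega_i\otimes\mu_i=0$;*

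*(c) $[E_i,E_j]\subset E_i+E_j$;*

*(d) $[X,Y]_j=2\Omega(X,Y)\,\mu_j/(\xi_i-\xi_j)$ for sections $X,Y$ of $E_i$;*

*(e) $Dg_i=0$.*

In this case $2\lambda=\sum\operatorname{grad}\xi_i$. So any such data with nonzero $\xi_i$ define a reciprocal QGM by (9), with $\psi=-\frac12d\log|\xi_1\cdots\xi_m|$ and $\varphi=-a^{-1}\mu$.

**2°.** Call a point of $M_0$ *regular* if the ranks of all $\Omega_i$, $\mu_i$ and $d\xi_i$ are constant near it. The regular points form a dense open set.

Call a section $Y$ of $E_i$ *basic* if $DY=0$. Call a vector field a *$j$-symmetry* if its flow preserves $E_j$, $g_j$ and $\xi_j$. The $j$-symmetries form a Lie algebra, which is stable under multiplication by functions constant along $E_j$. By (a), (c) and (e), a basic section of $E_i$ is a $j$-symmetry for every $j\ne i$, and basic sections of different eigendistributions commute.

Suppose that $E_i^\perp$ is integrable. By (c) and (d), this holds whenever $\mu_i=0$. Then $g_i$ and $\xi_i$ descend to the local leaf space $B_i$. The lift $\hat X\in E_i$ of any vector field $X$ on $B_i$ is basic.

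Suppose instead that $\Omega_i\ne0$ and $\mu_i\ne0$. By (b), $\dim E_i=2$ and $d\xi_i\ne0$. By (a), the form $d\xi_i|_{E_i}$ is $D$-parallel, so its $g_i$-dual vector is basic. If $g_i$ is definite, rotating this vector through a right angle completes a basic frame. If $g_i$ is indefinite, both null lines are $D$-parallel. In that case take a nonzero null component of the vector, together with the null vector whose $g_i$-product with it is $1$. In both cases the values of $d\xi_i$ on the frame are constant along $E_i^\perp$, so the frame can be adapted to $d\xi_i$.

Finally, let $W$ be nowhere zero, and let both $W$ and $uW$ be $j$-symmetries. Then $(Zu)W\in E_j$ for all $Z\in E_j$. At a point where $du|_{E_j}\neq0$ this forces $W\in E_j$. Invariance of $g_j$ then gives $du|_{E_j}\odot W=0$, a contradiction. We have obtained

**Lemma 2.** *(a) If $\Omega_i\ne0$ and $\mu_i\ne0$, then $E_i$ has a basic frame $X_i,Y_i$ with $X_i\xi_i=1$ and $Y_i\xi_i=0$.*

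*(b) If a nowhere zero field $W$ and its multiple $uW$ are $j$-symmetries, then $u$ is constant along $E_j$.*

## 4 Two families of reciprocal QGMs

By a *factor* we mean a pseudo-Riemannian manifold $(B_i,g_i)$ with a function $\xi_i$, which is constant if $\dim B_i>1$. In both families the $\xi_i$ are distinct and nonzero, and the metrics are given by (9). Unless stated otherwise, a factor contributes $E_i=TB_i$ with the metric $g_i$.

**1°. Family I.** Let $0\le\ell\le m$ and

$$M\subset\mathbb R^\ell\times\mathbb R^\ell\times B_{\ell+1}\times\dots\times B_m,$$

where the $B_i$ are factors. The coordinates on the two copies of $\mathbb R^\ell$ are $\xi_1,\dots,\xi_\ell$ and $\tau_1,\dots,\tau_\ell$.

Choose two disjoint sets $\mathcal B,\mathcal C$ of factors with constant $\xi_i$. For $i\in\mathcal B$ choose a 1-form $\theta_i$ on $B_i$. For $j\in\mathcal C$ choose a Killing field $V_j$ of $B_j$. Put

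$$V(t)=\sum_{r=1}^{\ell}t^{\ell-r}\partial_{\tau_r}+\sum_{j\in\mathcal C}\frac{V_j}{t-\xi_j}. \tag{11}$$

For $k\le\ell$, let $E_k$ be spanned by $\partial_{\xi_k}$ and $V_k=V(\xi_k)$. Let $g_k$ be any metric on $E_k$ whose coefficients in this frame depend only on $\xi_k$.

For $i\in\mathcal B$, let $E_i$ consist of the vectors $\hat X=X+\theta_i(X)V(\xi_i)$ with $X\in TB_i$, and put $g_i(\hat X,\hat Y)=g_i(X,Y)$.

To check Lemma 1, put

$$P(t)=\prod_{k\le\ell}(t-\xi_k)=t^\ell+\sum_r\sigma_rt^{\ell-r},\qquad P_i=\prod_{k\le\ell,\ k\ne i}(\xi_i-\xi_k).$$

Define $\mu_j=V_j/P_j$ for $j\le\ell$ and for $j\in\mathcal C$, and $\mu_j=0$ otherwise. Define $\Omega$ by

$$2\Omega(\partial_{\xi_k},V_k)=P_k\quad(k\le\ell),\qquad 2\Omega(\hat X,\hat Y)=P_i\,d\theta_i(X,Y)\quad(i\in\mathcal B), \tag{12}$$

with all other blocks zero.

Conditions (a) and (b) are immediate. For $i\notin\mathcal C$, the given frames of the different $E_i$ commute with each other, and they preserve $(TB_j,g_j)$ for $j\in\mathcal C$. This gives (c) and (e).

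The partial fraction expansion of $V/P$ is $V(t)=P(t)\sum_j\mu_j/(t-\xi_j)$. Condition (d) follows from this expansion and the relations

$$[\partial_{\xi_k},V_k]=V'(\xi_k),\qquad[\hat X,\hat Y]=\widehat{[X,Y]}+d\theta_i(X,Y)V(\xi_i).$$

For $\ell=0$ and $\mathcal B=\mathcal C=\varnothing$ we get Levi-Civita's geodesically equivalent metrics.

**2°. Family II.** Let $M\subset B_1\times\dots\times B_m$, where the $B_i$ are factors, except that $\xi_1$ may be an arbitrary function when $\dim B_1=2$. Let $\mathfrak k$ be the direct sum, over $j\ge2$, of the algebras of Killing fields of $B_j$ that annihilate $\xi_j$.

Choose a $\mathfrak k$-valued 1-form $\vartheta$ on $B_1$ whose curvature has the form

$$d\vartheta(X,Y)+[\vartheta(X),\vartheta(Y)]=\omega(X,Y)\,\zeta, \tag{13}$$

where $\omega$ is a 2-form of rank 2 on $B_1$ and $\zeta:B_1\to\mathfrak k$. If $B_1$ is a surface, this is no restriction on $\vartheta$. Let $E_1$ consist of the vectors $\hat X=X+\vartheta(X)$, with the metric lifted from $B_1$.

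Put $2\Omega=\omega$ and $\mu_j=(\xi_1-\xi_j)\zeta_j$ for $j\ge2$. Define $\mu_1$ by $d\xi_1=\omega(\cdot,\mu_1)$ if $\dim B_1=2$, and put $\mu_1=0$ otherwise.

Conditions (a) and (b) hold by construction, and (d) is (13). Conditions (c) and (e) hold because the lifts $\hat X$ preserve every $(TB_j,g_j)$ with $j\ge2$.

Thus every pair in family I or II is related by a reciprocal QGM.

## 5 Normalization of the affinor $F$

**1°.** Return to an arbitrary reciprocal QGM with diagonalizable $A$. Fix a regular point at which $\varphi\ne0$ and $F\ne0$. The sets

$$\mathcal A=\{i:\Omega_i\ne0\},\qquad\mathcal S=\{j:\mu_j\ne0\}$$

are nonempty. Put

$$\mathcal D=\mathcal A\cap\mathcal S,\qquad\mathcal B=\mathcal A\setminus\mathcal S,\qquad\mathcal C=\mathcal S\setminus\mathcal A.$$

The eigenvalues with indices in $\mathcal B\cup\mathcal C$ are constant. For multiple eigenvalues this is Lemma 1(b). If $j\in\mathcal C$ and $\dim E_j=1$, take sections $X,Y$ of some $E_i$ with $\Omega(X,Y)\neq0$. Then $[X,Y]\xi_j=0$, and Lemma 1(d) gives $\mu_j\xi_j=0$.

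Number the eigenvalues so that $\mathcal D=\{1,\dots,\ell\}$. Define $P(t)$ and $P_i$ as in Section 4, and put

$$V_j=P_j\mu_j,\qquad c_{ij}=\frac{P_i}{P_j(\xi_i-\xi_j)}.$$

For every $i\in\mathcal A$, choose basic sections $X_i,Y_i$ of $E_i$ with

$$w_i:=2\Omega(X_i,Y_i)/P_i\ne0.$$

For $i\in\mathcal B$ take lifts of two coordinate fields of $B_i$. For $i\in\mathcal D$ take the frame of Lemma 2(a); then Lemma 1(b) gives $Y_i=w_iV_i$. By Lemma 1(d),

$$W^i:=[X_i,Y_i]=\alpha_iY_i+w_i\sum_{j\in\mathcal S\setminus\{i\}}c_{ij}V_j. \tag{14}$$

Here $\alpha_i=0$ for $i\in\mathcal B$. For $i\in\mathcal D$ there is no $X_i$-term because $W^i\xi_i=0$. The field $W^i$ is a $k$-symmetry for every $k\ne i$.

The aim of this section is to show that, if $\operatorname{rank}F\ge4$, a rescaling achieves the following.

- **(N1)** $V_j$ is basic for $j\in\mathcal S$, and is a $j$-symmetry for $j\in\mathcal C$.
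- **(N2)** For $i\in\mathcal B$, the form $2\Omega_i/P_i$ descends to a 2-form $\omega_i$ on $B_i$.
- **(N3)** For $k\in\mathcal D$, the coefficients of $g_k$ in the frame $X_k,V_k$ depend only on $\xi_k$, and
$$[X_k,V_k]=(X_k\log|P_k|)V_k+\sum_{j\in\mathcal S\setminus\{k\}}c_{kj}V_j.$$

Let $i\in\mathcal B$, and let $X,Y$ be lifts of any coordinate fields of $B_i$. Then $[X,Y]=uW^i$ with $u=\Omega(X,Y)/\Omega(X_i,Y_i)$, and $W^i\ne0$. By Lemma 2(b), $u$ is a function on $B_i$. So (N2) holds as soon as each $w_i$, $i\in\mathcal B$, is a function on $B_i$.

**2°.** We draw four consequences from the symmetry property of $W^i$.

Let $k\ne i$, let $Z$ be a section of $E_k$, and let $j\in\mathcal S\setminus\{k\}$. Put $\epsilon_k=1$ for $k\in\mathcal D$, and $\epsilon_k=0$ otherwise. The bracket $[Z,W^i]$ lies in $E_k$. By Lemma 1(b)–(d), the vanishing of its $j$-component reads

$$D_Z\big((W^i)_j\big)+\epsilon_k\,w_i\,c_{ik}c_{kj}\,(Z\xi_k)\,V_j=0.$$

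For $j\neq i$, direct differentiation gives $Zc_{ij}=-\epsilon_kc_{ik}c_{kj}\,Z\xi_k$. Therefore

$$D_Z(w_iV_j)=0\qquad(i\in\mathcal A,\ j\in\mathcal S,\ Z\in E_k,\ k\ne i,j). \tag{15}$$

This also holds for $j=i\in\mathcal D$, since $w_iV_i=Y_i$.

For $j=i\in\mathcal D$, the same component equation gives

$$Z\alpha_i=\frac{\epsilon_k\,Z\xi_k}{(\xi_i-\xi_k)^2}=Z(X_i\log|P_i|).$$

Hence

$$\beta_i:=\alpha_i-X_i\log|P_i|\ \text{ is constant along }E_i^\perp\qquad(i\in\mathcal D). \tag{16}$$

Next let $j\in\mathcal C$, so that $E_j$ is integrable. Since $Dg_j=0$, only the $j$-component of $W^i$ contributes to $\mathcal L_{W^i}g_j=0$. Also, $c_{ij}$ is constant along $E_j$. Hence

$$w_iV_j\ \text{ is a }j\text{-symmetry}\qquad(i\in\mathcal A,\ j\in\mathcal C). \tag{17}$$

Finally, put $h_{ik}=\log|w_i/w_k|$ for $i,k\in\mathcal A$. Let $k\in\mathcal D$, $k\ne i$. The fields $X_k,Y_k$ commute with $W^i$ and preserve every $E_l$ with $l\ne k$. The $k$-component of $W^i$ is $(w_i/w_k)c_{ik}Y_k$, and $P_kc_{ik}$ does not involve $\xi_k$. So the $k$-components of $[Y_k,W^i]=0$ and $[X_k,W^i]=0$ give

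$$Y_kh_{ki}=0,\qquad X_kh_{ki}=\beta_k\qquad(k\in\mathcal D,\ i\in\mathcal A\setminus\{k\}). \tag{18}$$

**3°.** Suppose that $|\mathcal A|\ge2$, and let $i\ne k$ belong to $\mathcal A$. We show that the variables in $h_{ik}$ separate.

First, $h_{ik}$ is constant along $E_l$ for $l\ne i,k$:

- for $l\in\mathcal D$, apply (18) to $h_{ik}=h_{lk}-h_{li}$;
- for $l\in\mathcal C$, use (17) and Lemma 2(b);
- for $l\notin\mathcal S$, apply (15) to $w_iV_j$ and $w_kV_j$, with any $j\in\mathcal S$.

Let $Q_i$ be $B_i$ for $i\in\mathcal B$, and the interval of values of $\xi_i$ for $i\in\mathcal D$. Together with the first equation in (18), the above shows that $h_{ik}$ descends to $Q_i\times Q_k$.

Second, the mixed derivatives of $h_{ik}$ on this product vanish. If $i$ or $k$ lies in $\mathcal D$, this follows from (18) and (16). If $i,k\in\mathcal B$, take basic sections $X$ of $E_i$ and $Z$ of $E_k$, and put $U=w_iV_j$ for some $j\in\mathcal S$. By (15),

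$$[Z,U]=0,\qquad[X,U]=(Xh_{ik})U.$$

Since $[X,Z]=0$, the Jacobi identity gives $ZXh_{ik}=0$.

Thus $h_{ik}$ is a sum of a function on $Q_i$ and a function on $Q_k$. Because $h_{ik}+h_{kl}=h_{il}$, there are functions $u_i$ on $Q_i$ with $h_{ik}=u_i-u_k$ for all $i,k\in\mathcal A$. Rescale $F$ by $e^{u_i}/|w_i|$, which does not depend on $i$. Each $w_i$ becomes a function on $Q_i$, and (N2) follows.

For $k\in\mathcal D$, replace $Y_k$ by the basic section $Y_k/w_k$. Then $w_k=1$, and $V_k=Y_k$ is basic. For $j\in\mathcal C$ and any $k\ne j$, choose $i\in\mathcal A\setminus\{k\}$. Since $w_i$ is constant along $E_k$, equation (15) gives $D_ZV_j=0$ for $Z\in E_k$. Together with (17), this proves (N1).

Now let $k\in\mathcal D$, and choose $i\in\mathcal A\setminus\{k\}$. Equation (18) gives $\beta_k=0$, which is the bracket formula in (N3). The coefficients of $g_k$ in a basic frame are constant along $E_k^\perp$. They are therefore annihilated by $W^i$, and by (14) also by $V_k$. So they depend only on $\xi_k$, and (N3) holds.

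**4°.** Suppose that $\mathcal A=\{i\}$ and $\operatorname{rank}F\ge4$. Then $i\in\mathcal B$ and $\mathcal D=\varnothing$.

Rescale so that $w_i=1$. Then $\omega=2\Omega_i$ is a form on $B_i$, and $[X,Y]=\omega(X,Y)W^i$ for lifts of coordinate fields. The Jacobi identity gives

$$\omega(X,Y)[Z,W^i]+\omega(Y,Z)[X,W^i]+\omega(Z,X)[Y,W^i]\equiv0\pmod{W^i}.$$

Exterior multiplication by a 2-form of rank at least 4 is injective on 1-forms. Hence $[Z,W^i]=\kappa(Z)W^i$. By Lemma 2(b), $\kappa$ is a 1-form on $B_i$. It is closed, because $[[X,Y],W^i]=0$.

Write $\kappa=du$ and rescale $F$ by $e^u$. Then $w_i=e^u$, and the field $e^{-u}W^i=\sum_jc_{ij}V_j$ commutes with the lifts of the coordinate fields. These lifts preserve every $E_j$ with $j\neq i$, and the $c_{ij}$ are constants. So $D_ZV_j=0$ for $Z\in E_i$. Now (15) and (17) give (N1). Condition (N2) holds, and (N3) is empty. This proves

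**Lemma 3.** *Near a regular point where $\varphi\ne0$ and $\operatorname{rank}F\ge4$, conditions (N1)–(N3) hold after a rescaling.*

## 6 Metrics of spaces admitting a reciprocal QGM

**1°.** Let $\varphi\ne0$ and $\operatorname{rank}F\ge4$, and normalize $F$ by Lemma 3. Define

$$V(t)=P(t)(t-a)^{-1}\mu=\sum_{j\in\mathcal S}e_j(t)V_j,\qquad e_j(t)=\frac{P(t)}{P_j(t-\xi_j)}.$$

Then $V(\xi_k)=V_k$ for $k\in\mathcal D$, and

$$V(t)=\sum_{r=1}^\ell t^{\ell-r}T_r+\sum_{j\in\mathcal C}\frac{V_j}{t-\xi_j}$$

for certain vector fields $T_r$.

The fields $V_j$ commute with each other and annihilate the coefficients $e_l(t)$. So, for constant values of $t$, the fields $V(t)$ commute with each other and with the basic sections of $E_i$, $i\notin\mathcal S$. By (N1), they are $j$-symmetries for $j\in\mathcal C$. For $k\in\mathcal D$, direct differentiation gives

$$X_ke_k=-e_k\,X_k\log|P_k|,\qquad X_ke_j=-e_kc_{kj}\quad(j\ne k).$$

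By (N3), it follows that $[X_k,V(t)]=0$.

For $i\in\mathcal B$, Lemma 1(d) now reads

$$[\hat X,\hat Y]=\widehat{[X,Y]}+\omega_i(X,Y)V(\xi_i).$$

The field $V(\xi_i)$ is nonzero and commutes with the lifts. So the Jacobi identity gives $d\omega_i=0$. Write $\omega_i=d\theta_i$ and put

$$\tilde X=\hat X-\theta_i(X)V(\xi_i).$$

For $i\notin\mathcal A\cup\mathcal S$, put $\tilde X=\hat X$.

Consider the fields $X_k$, the fields $T_r$, and the fields $\tilde X$, where $X$ runs over the coordinate fields of all $B_i$ with $i\notin\mathcal S$. They commute pairwise, and they form a basis modulo the distribution $\bigoplus_{j\in\mathcal C}E_j$. They also preserve $E_j$, $g_j$ and $V_j$ for every $j\in\mathcal C$.

By Lemma 1(c), (d), every sum of distributions $E_j$ with $j\in\mathcal C$ is integrable. So the leaf of $\bigoplus_{j\in\mathcal C}E_j$ through our point is locally a product $\prod_{j\in\mathcal C}B_j$. Since $Dg_j=0$ and $DV_j=0$, both $g_j$ and $V_j$ are defined on $B_j$, and $V_j$ is a Killing field.

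Transport this leaf by the commuting flows. This gives coordinates in which $X_k=\partial_{\xi_k}$, $T_r=\partial_{\tau_r}$ and $\tilde X=X$. In them $V(t)$ has the form (11), and $\hat X=X+\theta_i(X)V(\xi_i)$ for $i\in\mathcal B$. By (N3), the pair belongs to family I. The normalized $\Omega$ and $\mu$ are those of Section 4, 1°.

**2°.** Let $\varphi\ne0$ and $\operatorname{rank}F=2$. We may assume that $\mathcal A=\{1\}$.

Every sum of distributions $E_j$ with $j\ge2$ is integrable. So the leaf space $B_1$ is defined, and the leaf $N$ of $E_1^\perp$ through our point is a product of factors $B_2\times\dots\times B_m$.

Identify the nearby leaves with $N$ by lifting the rays of a coordinate ball in $B_1$. Lifts are $j$-symmetries for $j\ge2$, so these identifications preserve $E_j$, $g_j$ and $\xi_j$. In the resulting product $B_1\times N$, the vertical field $\vartheta(X)=\hat X-X$ is therefore a $j$-symmetry for all $j\ge2$. This means that $\vartheta$ takes values in $\mathfrak k$.

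If $\dim B_1=2$, then (13) is automatic. If $\dim B_1>2$, then $1\in\mathcal B$ and $\xi_1$ is constant. Rescale so that $w_1=1$. By the end of Section 5, 1°, the form $\omega=2\Omega_1$ descends to $B_1$, and Lemma 1(d) gives (13) with $\zeta=W^1$. So the pair belongs to family II.

**3°.** If $\varphi\otimes F=0$ near the point, then all sums of the $E_i$ are integrable. By Lemma 1, $M$ is then locally a product of factors. Together with Section 4, this completes the proof of the main result.

**Theorem 2.** *Let $g,\bar g$ be related by a reciprocal QGM, and let $\bar g^{-1}g$ be diagonalizable over $\mathbb R$ at every point. Near each regular point, and thus near each point of a dense open set, exactly one of the following holds.*

1. *$\varphi\otimes F=0$. The mapping is geodesic, and the metrics have Levi-Civita's form.*
2. *$\varphi\ne0$ and $\operatorname{rank}F=2$. The pair belongs to family II.*
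3. *$\varphi\ne0$ and $\operatorname{rank}F\ge4$. The pair belongs to family I.*

*Conversely, every pair in family I or II is related by a reciprocal QGM.*

## 7 The Lorentz force and other consequences

**1°.** In family I, put

$$\Theta=\sum_{i\in\mathcal B}P(\xi_i)\,\theta_i-\sum_{r=1}^\ell\sigma_r\,d\tau_r.$$

Then

$$d\Theta=\sum_{i\in\mathcal B}P_i\,d\theta_i+\sum_{k\le\ell}d\xi_k\wedge\eta_k,\qquad\eta_k=\partial\Theta/\partial\xi_k.$$

We have $\eta_k(V(t))=P(t)/(t-\xi_k)$. It follows that $\eta_k$ vanishes on every $E_i$ with $i\ne k$, and that $\eta_k(V_k)=P_k$. Comparison with (12) gives $2\Omega=d\Theta$.

The commuting fields $\partial_{\tau_r}$ and $V_j$, $j\in\mathcal C$, preserve every $G_i$ and $\xi_i$. They are therefore Killing fields of both metrics. So is $\mu=\lim_{t\to\infty}tV(t)/P(t)$, which equals $\partial_{\tau_1}$ if $\ell\ge1$ and $\sum_jV_j$ if $\ell=0$.

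Parametrize a $\bar g$-geodesic $\gamma$ so that $e^{-2f}\dot\gamma$ is $\bar\nabla$-parallel. Then (1) gives

$$\nabla_{\dot\gamma}\dot\gamma=q\,F\dot\gamma,\qquad q=-2\varphi(\dot\gamma)=2\,\bar g(\mu,e^{-2f}\dot\gamma).$$

Since $\mu$ is a Killing field of $\bar g$, the coefficient $q$ is constant. This establishes

**Theorem 3.** *In case 3 of Theorem 2, the affinor $F$ can be rescaled locally so that $d\Omega=0$ and $\mu$ is a nonzero Killing field of both metrics. Every $\bar g$-geodesic, suitably parametrized, is then the trajectory of a particle of constant charge in the metric $g$ and the electromagnetic field $\Omega$.*

Since (1) and (2) are symmetric in the two metrics, their roles can be interchanged.

**2°.** Let $n=4$, let $g$ be Lorentzian, and let $\det F\ne0$. Then $\det F<0$, so $F^2$ has one positive and one negative eigenvalue, each with a two-dimensional eigenspace.

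The affinor $A$ commutes with $F$. On each of these planes it is therefore a combination of $\mathrm{Id}$ and $F$. Being self-adjoint, it is scalar on each plane, so Theorem 2 applies. If $\varphi\ne0$, Lemma 1(b) excludes $m=1$. Hence

**Corollary 1.** *Suppose that a four-dimensional Lorentzian metric $g$ admits a reciprocal QGM with $\varphi\ne0$ and $\det F\ne0$. Then near a generic point $g^{-1}=(G_1-G_2)/(\xi_1-\xi_2)$, and one of the following holds.*

1. *Each $G_k$ is a quadratic form in $\partial_{\xi_k}$ and $\xi_k\partial_{\tau_1}+\partial_{\tau_2}$, with coefficients depending only on $\xi_k$.*
2. *$\xi_2$ is constant, and $G_1$ is a quadratic form in $\partial_{\xi_1}$ and $\partial_\tau$ with coefficients depending only on $\xi_1$. The form $G_2$ is the inverse metric of a surface, lifted by $X\mapsto X+\theta(X)\partial_\tau$ with $d\theta\ne0$.*

*Conversely, every Lorentzian metric of these two forms locally admits such a mapping.*

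In Carter's coordinates [15], the Kerr metric is

$$g^{-1}=\frac1{r^2+y^2}\Big[\Lambda_1\partial_r^2-\frac{(r^2\partial_{\tau_1}+\partial_{\tau_2})^2}{\Lambda_1}+\Lambda_2\partial_y^2+\frac{(y^2\partial_{\tau_1}-\partial_{\tau_2})^2}{\Lambda_2}\Big],$$

with $\Lambda_1=r^2-2m_0r+b^2$ and $\Lambda_2=b^2-y^2$. Where $ry\Lambda_1\Lambda_2\neq0$, this is the first form, with $\xi_1=c+r^2$ and $\xi_2=c-y^2$ for any constant $c$.

So the Kerr space-time locally has a one-parameter family of non-geodesic reciprocal QGMs. By contrast, a four-dimensional Einstein space of non-constant curvature has no geodesic mappings other than affine ones [16].

**3°.** Two Riemannian metrics are *$PQ^\varepsilon$-projective* [9], [11] if (1) holds with $F=\mathsf Q$ and $\varphi=-\psi\circ\mathsf P$. Here $\mathsf P,\mathsf Q$ are skew for both metrics and $\mathsf{PQ}=\varepsilon\,\mathrm{Id}$. The pair is *h-projective* if $\mathsf P=\mathsf Q$ and $\varepsilon=-1$.

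Let $\varepsilon\ne0$. Then $F$ is invertible, so every $\Omega_i$ is nondegenerate. Lemma 1(b) gives $\lambda=-F\mu$, that is, $\psi=\varphi\circ F$. On the other hand, $\varphi\circ F=-\varepsilon\psi$. So either $\varepsilon=-1$, or $\psi=\varphi=0$.

Conversely, the same relation shows that any reciprocal QGM of Riemannian metrics with invertible $F$ is $PQ^{-1}$-projective, with $\mathsf P=-F^{-1}$.

By the *hierarchy* of a pair (compare [9]) we mean all pairs $\big(g(\chi(a)\cdot,\cdot),\ \bar g(\chi(a)\cdot,\cdot)\big)$, where $\chi$ is a smooth positive function. In family I this operation multiplies $g_i$ by $\chi(\xi_i)$ and keeps $a$, $\mu$ and $\Omega$. It therefore replaces $F$ by $\chi(a)^{-1}F$.

Take a Riemannian pair of family I with $m=2$, $\ell=1$, $\mathcal B=\{2\}$ and $\dim B_2=2$. Choose $\theta_2$ so that the norm of $d\theta_2$ is nowhere zero and not constant.

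The eigenvalue of $F^2$ on $E_1$ depends only on $\xi_1$, while its eigenvalue on $E_2$ is a non-constant function on $B_2$. No choice of $\chi$ makes the two equal. Since $F$ is unique up to rescaling, no member of the hierarchy is h-projective. We obtain

**Corollary 2.** *(a) $PQ^\varepsilon$-projective Riemannian metrics with $\varepsilon\ne0,-1$ are affinely equivalent.*

*(b) For $n\ge4$, near a regular point where $\psi\neq0$, the $PQ^{-1}$-projective Riemannian pairs are exactly the positive definite pairs of family I in which $\ell\ge1$, all factors belong to $\mathcal B$, and all $d\theta_i$ are symplectic.*

*(c) Already for $n=4$, some of these pairs do not lie in the hierarchy of any h-projective pair.*

**4°.** Let $(M,g)$ be a closed Riemannian manifold of negative sectional curvature, with $n\ge3$. Its geodesic flow has a dense orbit in the unit tangent bundle [17]. So all the integrals of Theorem 1 are constant multiples of $g$, and $m=1$. Then $a$ is scalar, and by Lemma 1(b) it is constant. This gives

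**Corollary 3.** *If a closed Riemannian manifold $(M,g)$ of negative sectional curvature and dimension at least 3 admits a reciprocal QGM onto $(M,\bar g)$, then $\bar g$ is a constant multiple of $g$.*
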